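\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,float}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Smax}{S_{\max}}
\newcommand{\ninf}[1]{\lVert #1\rVert_\infty}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{Sublinear-Time Algorithms Beyond Diagonal Dominance\\ and Applications to the Friedkin--Johnsen Model}
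\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Li and Peng estimate one coordinate of the solution of $Sz=b$ to additive error $\eps$ with $O\big(\frac{\ninf{b}^2\Smax}{\delta^3\eps^2}\log\frac{\ninf b}{\delta\eps}\big)$ queries, where $\Smax=\max_i|S_{ii}|$. They require a margin $\delta>0$ such that $|S_{ii}|\ge\delta+\sum_{j\ne i}|S_{ij}|$ for all $i$. We show that the margin need not be positive, and we determine exactly how negative it can be. Suppose $\ninf{S^{-1}}\le1/\mu$. If $\delta\ge-r\mu$ for a constant $r\in[0,1)$, then
\[
\tilde O\Big(\frac{\Smax}{\mu}\Big(\frac{\ninf b}{\mu\eps}\Big)^{\alpha(r)}\Big),\qquad \alpha(r)=\frac{2\pi}{\arccos r}-2,
\]
queries suffice, independently of the dimension $n$ and of the sparsity. The exponent cannot be reduced below $2+2r$, and at $r=1$ the problem requires $\Omega(n)$ queries. We also treat matrices that become diagonally dominant only after an unknown scaling of their columns, a class containing all non-singular M-matrices. For these we determine the query complexity up to a constant factor. The results apply to Friedkin--Johnsen models with antagonistic ties or with agents of zero or negative stubbornness.
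\end{abstract}

\section{Introduction}

Often only one coordinate of the solution of a large linear system $Sz=b$ is of interest, such as the equilibrium opinion of one member of a social network. Andoni, Krauthgamer and Pogrow~\cite{AKP} showed that one coordinate can be estimated in sublinear time when $S$ is symmetric, diagonally dominant and well conditioned. They also showed that some structure is needed: a sparse positive definite matrix with constant spectral condition number can force $n^{\Omega(1)}$ queries.

Two later papers removed the symmetry assumption. Kwok, Wei and Yang~\cite{KWY} treat matrices that are dominant by rows or by columns. Feng, Li and Peng~\cite{FLP} treat matrices in which every row is dominant by a margin $\delta>0$. Their main theorem gives additive error $\eps$ with
\begin{equation}\label{eq:flp}
O\Big(\frac{\ninf b^2\,\Smax}{\delta^3\eps^2}\log\frac{\ninf b}{\delta\eps}\Big)
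\end{equation}
queries, where $\Smax=\max_i|S_{ii}|$.

The margin does two jobs in that theorem. It makes the problem well conditioned, since $\ninf{S^{-1}}\le1/\delta$~\cite{Varah}. It also turns each equation into a step of a random walk that may stop, which fails as soon as one row is not dominant.

In this paper we keep a bound on $\ninf{S^{-1}}$ and ask how much dominance is still needed. The answer is a sharp threshold. \emph{Dimension-free algorithms exist whenever $\delta>-1/\ninf{S^{-1}}$, and they cease to exist at equality.} We also show that the margin can be arbitrarily negative if some scaling of the columns restores dominance, even though the algorithm does not know the scaling.

\subsection{Main results}

\paragraph{The problem and computational model}
We use the notion of dominance from~\cite{FLP}, but allow a margin of either sign. Write $d_i=\sum_{j\ne i}|S_{ij}|$.

\begin{definition}[$\delta$-DD matrix]
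For $\delta\in\mathbb R$, a matrix $S\in\mathbb R^{n\times n}$ is \emph{$\delta$-DD} if $|S_{ii}|\ge\delta+d_i$ for all $i\in[n]$.
\end{definition}

The graph of $S$ has an edge $(v,w)$ of weight $S_{vw}$ for each non-zero off-diagonal entry.

\begin{definition}[$(S,b)$-oracle~\cite{FLP}]
Three kinds of query are available at unit cost.
\begin{enumerate}
\item A \emph{vertex query} at $v$ reveals $S_{vv}$, $b_v$, $d_v$ and the out-degree of $v$.
\item A \emph{neighbor query} $(v,i)$ reveals entry $i$ of the list of out-neighbors of $v$. The list is in an arbitrary fixed order.
\item A \emph{random walk query} at $v$ draws an out-neighbor $w$ with probability $|S_{vw}|/d_v$, and reveals $w$ and $S_{vw}$.
\end{enumerate}
\end{definition}

Let $z^*=S^{-1}b$. An algorithm \emph{achieves error $\eps$} if, given $u\in[n]$, it outputs $z_u$ such that $|z_u-z_u^*|<\eps$ with probability at least $2/3$. All query bounds are worst-case. Our algorithms perform $O(1)$ arithmetic operations and evaluations of elementary functions per query.

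\subsubsection{Algorithmic results}

For $0\le r<1$, define
\[
\alpha(r)=\frac{2\pi}{\arccos r}-2.
\]
Thus $\alpha(0)=2$, $\alpha(1/2)=4$, and $\alpha(r)=2+\frac8\pi r+O(r^2)$ as $r\to0$. The notation $O_r$ hides a factor that depends only on $r$.

\begin{theorem}[Negative margins]\label{thm:main}
Fix $r\in[0,1)$. Suppose that $S$ is non-singular, $\ninf{S^{-1}}\le1/\mu$, and $S$ is $(-r\mu)$-DD. Given $\mu$, $\ninf b$ and $0<\eps\le\ninf b/\mu$, one can achieve error $\eps$ with
\[
O_r\bigg(\frac{\Smax}{\mu}\Big(\frac{\ninf b}{\mu\eps}\Big)^{\alpha(r)}\log^{\alpha(r)+2}\frac{2\ninf b}{\mu\eps}\bigg)
\]
queries to the $(S,b)$-oracle.
\end{theorem}

For larger $\eps$ the output $0$ is correct. Our second result puts no restriction on the margin.

\begin{definition}[$\gamma$-GDD matrix]
For $\gamma>0$, the matrix $S$ is \emph{$\gamma$-generalized diagonally dominant} ($\gamma$-GDD) if some $h\in(0,1/\gamma]^n$ satisfies
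\[
|S_{ii}|\,h_i\ge1+\sum_{j\ne i}|S_{ij}|\,h_j\qquad\text{for all }i\in[n].
\]
The \emph{deficit} of $S$ is $\max_i\min\{(d_i-|S_{ii}|)_+,\,|S_{ii}|\}$, where $x_+=\max\{x,0\}$. It never exceeds $\Smax$.
\end{definition}

The matrices that are $\gamma$-GDD for some $\gamma$ are known as H-matrices~\cite{BP}. A $\delta$-DD matrix with $\delta>0$ is $\delta$-GDD with deficit $0$, by taking $h=\one/\delta$. Every non-singular M-matrix (non-positive off the diagonal, with $S^{-1}\ge0$) is $\gamma$-GDD with $\gamma=1/\ninf{S^{-1}}$, by taking $h=S^{-1}\one$.

\begin{theorem}[Unknown scaling]\label{thm:gdd}
Let $S$ be $\gamma$-GDD with deficit at most $\tau$. Given $\gamma$, $\tau$, $\ninf b$ and $0<\eps\le\ninf b/\gamma$, and with no access to $h$, one can achieve error $\eps$ with
\[
O\bigg(\frac{\ninf b^2\,\Smax}{\gamma^3\eps^2}\Big(1+\frac\tau\gamma\Big)\bigg)
\]
queries to the $(S,b)$-oracle.
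\end{theorem}

The same estimators give an error relative to the solution.

\begin{corollary}\label{cor:rel}
Let $b\ne0$ and $0<\eps\le1$, and suppose that $\Smax$ is given. Error $\eps\ninf{z^*}$ can be achieved with $O_r\big((\Smax/\mu)^2\eps^{-\alpha(r)}\log^{\alpha(r)+3}(2/\eps)\big)$ queries for the matrices of Theorem~\ref{thm:main}, and with $O\big((\Smax/\gamma)^2\eps^{-2}\big)$ queries for $\gamma$-GDD matrices.
\end{corollary}

\paragraph{Comparison to \cite{FLP} and \cite{KWY}.}
Theorem~\ref{thm:gdd} with $\gamma=\delta$ and $\tau=0$ recovers~\eqref{eq:flp}, without the logarithm. Theorem~\ref{thm:main} with $r=0$ gives~\eqref{eq:flp} up to logarithms with $\delta$ replaced by $1/\ninf{S^{-1}}$, which is at least $\delta$ and can be positive when $\delta=0$. For non-singular $0$-DD matrices, \cite{FLP} achieves error $\eps\ninf{z^*}$ with $\tilde O(\kappa^3/\eps^5)$ queries, where $\kappa=\ninf S\ninf{S^{-1}}$. Corollary~\ref{cor:rel} gives $\tilde O(\kappa^2/\eps^2)$.

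The main gain is the range of matrices, since \cite{AKP,FLP,KWY} all assume diagonal dominance. Theorem~\ref{thm:main} applies even when the Jacobi iteration diverges and no scaling makes $S$ dominant. A small example is $\left(\begin{smallmatrix}1&2\\-2&1\end{smallmatrix}\right)$, which has $\delta=-1$, $\mu=5/3$ and $r=3/5$.

\subsubsection{Lower bounds}

We normalize so that $\Smax\le1$ and $\ninf b=1$. We write $K$ for $1/\mu$ or $1/\gamma$, and we write the error as $\eta K$. All three bounds hold even if neighbor queries also reveal edge weights. The first shows that the condition $r<1$ cannot be relaxed.

\begin{theorem}[The threshold]\label{thm:threshold}
Let $K>1$ and let $n\ge4$ be even. Consider $(-1/K)$-DD matrices $S\in\mathbb R^{n\times n}$ with unit diagonal and $\ninf{S^{-1}}\le K$, and let $b=\one$. Achieving error $K/2$ requires at least $n/8$ queries. This remains true if lists of in-neighbors can also be queried.
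\end{theorem}

The next two bounds concern the worst case over all dimensions. The first of them shows that the exponent must exceed $2$ as soon as the margin is negative.

\begin{theorem}[The exponent]\label{thm:exponent}
Let $r\in[0,1)$, let $K\ge4$ be an integer, and let $0<\eta\le1/110$. Consider $(-r/K)$-DD matrices with unit diagonal and $\ninf{S^{-1}}\le K$, and vectors $b\in\{0,\pm1\}^n$. Achieving error $\eta K$ requires $\Omega\big(K\eta^{-2-2r(1-3/K)}\big)$ queries. For $K\ge\ln(1/\eta)$, this is $\Omega(K\eta^{-2-2r})$.
\end{theorem}

\begin{theorem}[Unknown scaling]\label{thm:gddlb}
Let $K\ge48$, $\tau\in[0,1]$ and $0<\eta\le1/16$. Consider symmetric $(1/K)$-GDD matrices with $\Smax\le1$ and deficit at most $\tau$, and let $b=\one$. Achieving error $\eta K$ requires $\Omega\big(K(1+\tau K)/\eta^2\big)$ queries.
\end{theorem}

Hence Theorem~\ref{thm:gdd} is optimal up to a constant factor, jointly in all its parameters.

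\begin{remark}[What remains open]
In this normalization Theorem~\ref{thm:main} uses $\tilde O(K\eta^{-\alpha(r)})$ queries. Its range of $r$ and its factor $K$ are optimal. For $0<r<1$ we do not determine the best exponent. We only place it between $2+2r$ and $\alpha(r)$. Also, the instances in Theorems~\ref{thm:threshold} and~\ref{thm:exponent} are not symmetric, so symmetric matrices may have a different threshold.
\end{remark}

\paragraph{Comparison to earlier lower bounds.}
For diagonally dominant systems, \cite{FLP} proves $\Omega(\Smax)$ at constant error, \cite{AKP} proves a nearly quadratic bound in the condition number, and \cite{KWY} proves $\Omega(1/\eps)$. The bounds above measure the additional cost of giving up dominance.

\subsubsection{Applications to the Friedkin--Johnsen opinion dynamics}

In the Friedkin--Johnsen model~\cite{FJ} on an undirected weighted graph with Laplacian $L$, agent $u$ has an input opinion $b_u\in[-1,1]$ and a stubbornness $\chi_u$. Opinions evolve by
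\[
z_u^{(t+1)}=\frac{b_u+\sum_v w_{uv}z_v^{(t)}}{\chi_u+\sum_v w_{uv}},
\]
and the equilibrium solves $Sz=b$ with $S=\diag(\chi)+L$. The sublinear-time results for this model in~\cite{NDP,FLP} take $\chi=\one$ and $w\ge0$. We relax each assumption. Suppose we are given $K\ge\ninf{S^{-1}}$, which says that no input produces an equilibrium opinion of magnitude above $K$.

\begin{theorem}\label{thm:fj}
Let $0<\eps\le K$.
\begin{enumerate}
\item Let $\chi=\one$ and allow negative weights. Suppose that at each vertex the absolute weights sum to at most $W$, and those of the negative edges sum to at most $\frac12+\frac r{2K}$, where $r\in[0,1)$. Then error $\eps$ can be achieved with $\tilde O_r\big((W+1)K(K/\eps)^{\alpha(r)}\big)$ queries.
\item Let $w\ge0$ and $\chi_u\ge-\tau$ for all $u$, where $\tau\ge0$. Suppose that the denominators are positive and the iteration matrix has spectral radius below $1$. Then error $\eps$ can be achieved with $O\big(\Smax K^3(1+\tau K)/\eps^2\big)$ queries.
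\end{enumerate}
\end{theorem}

The hard instances of Theorem~\ref{thm:gddlb} are of the second kind, so the second bound is optimal in the parameter range of that theorem.

\subsection{Technical overview}

\paragraph{Algorithm overview.}
The recursive solver of~\cite{FLP} continues from $v$ with probability $m_v=d_v/|S_{vv}|$. If $m_v>1$, we let it make several recursive calls, $m_v$ in expectation. The vector $h$ bounds the expected size of the recursion tree, but the algorithm never uses it. Only rows that are not dominant can branch, and this is how the deficit enters the variance. This gives Theorem~\ref{thm:gdd}.

Under the hypotheses of Theorem~\ref{thm:main} that tree may be infinite. We therefore make the diagonal non-negative and study
\[
F(\lambda)=\big((S+\lambda I)^{-1}b\big)_u,\qquad\lambda\in\mathbb C.
\]
We want $F(0)$. We can sample unbiased estimates of $F$ in the half-plane $\re\lambda>r\mu$, where $S+\lambda I$ is strictly dominant. We also know that $F$ is analytic in the disk $|\lambda|<\mu$. The two regions overlap exactly when $r<1$.

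We apply Cauchy's formula to a contour consisting of a vertical chord in the overlap and a circular arc around the origin. We cannot sample on most of the arc, so we multiply $F$ by an analytic function that equals $1$ at the origin and is small on the arc. This function is large on the chord, and its size there determines $\alpha(r)$. In the end, one sample is one run of the recursive solver at a random complex shift, multiplied by an explicit weight.

\paragraph{Proof overview of the lower bounds.}
At $r=1$, a long directed cycle is well conditioned, yet $z^*_u$ depends on the sign of the one cycle edge that enters $u$, and that edge is hard to find. For Theorem~\ref{thm:exponent}, random signs make the solution decay along a layered graph while the total absolute weight of paths grows. Information decays at the sum of these two rates. For Theorem~\ref{thm:gddlb}, we hide a slightly biased coin in the diagonal.

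\subsection{Other related work}

Random walk solvers go back to von Neumann and Ulam~\cite{FL}, and splitting a walk into copies is a classical device in particle transport~\cite{KH}. Ji, Mascagni and Li~\cite{JML} show that single-walk estimators can fail even when the Neumann series converges. Wu and Gleich~\cite{WG} obtain convergence whenever the entrywise absolute iteration matrix has spectral radius below $1$, using transition matrices computed from the whole input. Scalings of M-matrices can be computed in nearly linear time~\cite{AJSS}. Local methods for sparse systems with an $\ell_2$ guarantee appear in~\cite{OSY}. Cui, Wei and Yang~\cite{CWY} give nearly optimal query bounds for PageRank and effective resistance, both of which come from diagonally dominant systems.

Mappings of the spectral parameter have been used to accelerate Monte Carlo solvers~\cite{DK}. Our damped Cauchy integral is an instance of the Carleman--Goluzin--Krylov formula; see~\cite{Aiz}. The proof of Theorem~\ref{thm:exponent} uses the model of broadcasting on trees~\cite{EKPS} and its standard likelihood recursion. These tools are not ours. Our contribution is the threshold and the query bounds.

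\section{Preliminaries}

For a matrix, $\ninf\cdot$ is the largest absolute row sum. Inequalities between vectors are entrywise. For a complex random variable, $\Var X=\E|X-\E X|^2$.

Negating a row of $S$ together with the corresponding entry of $b$ changes neither $z^*$ nor any hypothesis of our algorithms. The new oracle is simulated with one extra vertex query per query. We therefore assume that $S_{vv}\ge0$ for all $v$.

We use the chain rule for Kullback--Leibler divergence, Pinsker's inequality $d_{\mathrm{TV}}\le\sqrt{\mathrm{KL}/2}$, and the standard bound
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathrm{Ber}(p_1)\,\Vert\,\mathrm{Ber}(p_0)\big)\le\frac{(p_1-p_0)^2}{p_0(1-p_0)}.
\end{equation}

\section{The Algorithms}\label{sec:alg}

Throughout this section, $\sigma\ge0$ is a shift such that $S+\sigma I$ is $\gamma$-GDD with deficit at most $\tau$. In particular $S_{vv}+\sigma>0$ for all $v$. Put
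\[
\Lambda=\Smax+\sigma,\qquad a_v=\frac1{S_{vv}+\sigma}\ge\frac1\Lambda,\qquad m_v=a_vd_v .
\]

\paragraph{Basic subroutines}
Algorithm~\ref{alg:branch} extends the recursive solver of~\cite{FLP} by branching and by a complex shift.

\begin{algorithm}[H]
\caption{\textsc{BranchingSolver}$(v,\lambda)$, where $\re\lambda=\sigma$}\label{alg:branch}
\begin{algorithmic}[1]
\STATE Make a vertex query at $v$ and compute $m_v$
\STATE Let $N=\lfloor m_v\rfloor+1$ with probability $m_v-\lfloor m_v\rfloor$, and $N=\lfloor m_v\rfloor$ otherwise
\FOR{$i=1$ to $N$}
\STATE Obtain $w_i$ and $S_{vw_i}$ from a random walk query at $v$
\STATE $\xi_i\gets\sgn(S_{vw_i})\cdot\textsc{BranchingSolver}(w_i,\lambda)$
\ENDFOR
\RETURN $\big(b_v-(S_{vv}+\sigma)\sum_{i=1}^N\xi_i\big)\big/(S_{vv}+\lambda)$
\end{algorithmic}
\end{algorithm}

All calls use independent randomness. Let $X_v(\lambda)$ be the output. Give each call at a vertex $w$ the \emph{charge} $a_w$, and let $Y_v$ be the total charge of a run started at $v$. The next lemma is proved in Appendix~\ref{app:branch}.

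\begin{lemma}\label{lem:branch}
Let $\re\lambda=\sigma$. Then $S+\lambda I$ is non-singular. With $x=(S+\lambda I)^{-1}b$, every vertex $v$ satisfies:
\begin{enumerate}
\item[(a)] $\E Y_v\le1/\gamma$, and the run terminates with probability $1$;
\item[(b)] $\E X_v(\lambda)=x_v$;
\item[(c)] $\E|X_v(\lambda)|^2\le2\ninf b^2\gamma^{-2}(1+\tau/\gamma)$;
\item[(d)] $\E|X_v(\lambda)|^2\le(\Lambda/\gamma)\ninf x^2$.
\end{enumerate}
\end{lemma}

Averaging turns an estimator into an algorithm with bounded worst-case cost.

\begin{lemma}\label{lem:avg}
Let $Z$ be a real random variable computed from one run of Algorithm~\ref{alg:branch}, possibly at a random $\lambda$ with real part $\sigma$. Suppose that $|\E Z-z_u^*|\le\eps/2$ and $\E Z^2\le V$, and that $V/\eps^2$ is known. Then error $\eps$ can be achieved with $O\big(\frac\Lambda\gamma(1+V/\eps^2)\big)$ queries.
\end{lemma}

\begin{proof}
Output the average of $t=\lceil24V/\eps^2\rceil$ independent copies of $Z$, but abort as soon as the total charge exceeds $6t/\gamma$. By Markov's inequality and Lemma~\ref{lem:branch}(a), we abort with probability at most $1/6$. By Chebyshev's inequality, the unaborted average is at distance at least $\eps/2$ from $\E Z$ with probability at most $1/6$. Each call has charge at least $1/\Lambda$, so there are at most $6t\Lambda/\gamma+1$ calls. Each call accounts for $O(1)$ queries, counting the random walk query that leads to it.
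\end{proof}

\paragraph{An algorithm for an unknown scaling}
Here no shift is needed.

\begin{proof}[Proof of Theorem~\ref{thm:gdd}]
Take $\sigma=\lambda=0$ and $Z=X_u(0)$. Apply Lemma~\ref{lem:avg} with the bounds in Lemma~\ref{lem:branch}(b) and~(c).
\end{proof}

\paragraph{An algorithm for negative margins}
Suppose in addition that $\ninf{S^{-1}}\le1/\mu$ and $0<\sigma<\rho<\mu$. Let $\ell>0$.

\begin{algorithm}[H]
\caption{\textsc{ChordSolver}$(u,\sigma,\rho,\ell)$}\label{alg:chord}
\begin{algorithmic}[1]
\STATE $\theta\gets\arccos(\sigma/\rho)$, \quad $y_0\gets\rho\sin\theta$, \quad $\omega\gets e^{\ell(\pi/\theta-2)}$
\STATE Draw $y$ uniformly from $(-y_0,y_0)$ and set $\lambda\gets\sigma+\mathrm iy$
\STATE $X\gets\textsc{BranchingSolver}(u,\lambda)$
\RETURN $\displaystyle\re\Big[\frac{y_0\,\omega}{\pi\lambda}\exp\Big(\frac{\mathrm i\ell}{\theta}\ln\frac{y_0+y}{y_0-y}\Big)X\Big]$
\end{algorithmic}
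\end{algorithm}

For $|\lambda|<\mu$ we have $(S+\lambda I)^{-1}b=\sum_{k\ge0}(-\lambda S^{-1})^kz^*$. This vector is therefore analytic in $\lambda$ on that disk, and
\begin{equation}\label{eq:disk}
\ninf{(S+\lambda I)^{-1}b}\le\frac{\ninf{z^*}}{1-\rho/\mu}\qquad\text{for }|\lambda|\le\rho.
\end{equation}

\begin{lemma}\label{lem:chord}
The output $Z$ of Algorithm~\ref{alg:chord} satisfies
\[
|\E Z-z_u^*|\le\frac{e^{-\ell}\ninf{z^*}}{1-\rho/\mu},
\qquad
\E Z^2\le\frac\mu\sigma\,e^{\ell(\alpha(\sigma/\rho)-2)}\sup_{|y|<y_0}\E|X_u(\sigma+\mathrm iy)|^2 .
\]
\end{lemma}

We prove the lemma in Appendix~\ref{app:chord}. Theorem~\ref{thm:main} follows by taking $\sigma$ slightly above $r\mu$ and $\rho$ slightly below $\mu$; see Appendix~\ref{app:main}. Corollary~\ref{cor:rel} and Theorem~\ref{thm:fj} are proved in Appendices~\ref{app:rel} and~\ref{app:fj}.

\section{The Lower Bounds}\label{sec:lb}

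We describe the three distributions of hard instances here and analyze them in Appendix~\ref{app:lb}. In each of them, the target vertex $u$ is fixed.

\paragraph{A signed cycle (Theorem~\ref{thm:threshold}).}
Let $k=n/2$ and $u=1$. Arrange $[k]$ in a uniformly random directed cycle, and draw a uniform sign $s$. Let $P$ be the adjacency matrix of the cycle, with the entry of the edge entering $u$ multiplied by $s$. On the rows and columns in $[k]$, set $S=I-(1+1/K)P$. Each remaining vertex $v$ is a decoy with $S_{vv}=1$ and $S_{vu}=-(1-1/K)$. All other entries vanish, and $b=\one$. The $k+1$ in-neighbors of $u$ are listed in a uniformly random order.

\paragraph{Layers with hidden signs (Theorem~\ref{thm:exponent}).}
Put
\[
c=1+\frac rK,\qquad\beta=\frac{K-2}{K-1},\qquad\vartheta=\frac\beta c .
\]
Since $K\ge4$, we have $\beta\ge2/3$ and $1/2<\vartheta<1$. Let $T\ge0$ be the largest integer with $\beta^T\ge110\eta$. Take layers $V_0,\dots,V_{T+2K}$ of $N$ vertices each, with $u\in V_0$. Put $\vartheta_T=1/2$, and $\vartheta_t=\vartheta$ for $t\ne T$.

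Give every vertex $v$ a uniform sign $s_v$. Give every pair $(v,w)\in V_t\times V_{t+1}$ a sign $\zeta_{vw}$ of mean $\vartheta_t$. All these signs are independent. Set $S=I-A$, where
\[
A_{vw}=\frac cN\,s_vs_w\zeta_{vw}\qquad\text{for }(v,w)\in V_t\times V_{t+1}
\]
and the other entries of $A$ vanish. Set $b_w=s_w$ on the last $K$ layers and $b_w=0$ elsewhere. The neighbor lists are in independent uniformly random orders. The matrix $S$ is $(-r/K)$-DD and has unit diagonal.

In the next two lemmas, $N\to\infty$ with all other parameters fixed.

\begin{lemma}\label{lem:valid}
With probability $1-o(1)$, we have $\ninf{S^{-1}}\le K$ and $s_uz_u^*>\eta K$.
\end{lemma}

\begin{lemma}\label{lem:info}
An algorithm making at most $q$ queries guesses $s_u$ correctly with probability at most $\frac12+\frac12\vartheta^T\sqrt{q/K}+o(1)$.
\end{lemma}

\paragraph{A random diagonal (Theorem~\ref{thm:gddlb}).}
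Put $g_0=6/K$ and $g_1=(1+16\eta)g_0\le1/4$. For $j\in\{0,1\}$, let
\[
p_j=\frac{\tau+g_j}{\tau+1/2}.
\]
Under hypothesis $j$, each $v\ne u$ independently gets $x_v=1/2$ with probability $p_j$, and $x_v=1+\tau$ otherwise. Set $x_u=1+\tau$, $b=\one$, and
\[
S=\diag\Big(\frac1{2x_v}\Big)-\frac1{2n}\one\one^\top .
\]
This is a Friedkin--Johnsen instance on the complete graph, with weights $\frac1{2n}$ and stubbornness $\chi_v=\frac1{2x_v}-\frac12\ge-\tau$.

\appendix

\section{Omitted Proofs for Algorithms}

\subsection{Proof of Lemma~\ref{lem:branch}}\label{app:branch}

Define $B_{vw}=a_v|S_{vw}|$ for $w\ne v$, and $B_{vv}=0$. A call at $v$ makes $B_{vw}$ direct calls at $w$ in expectation. The GDD condition for $S+\sigma I$ reads $a+Bh\le h$. Iterating it, and then using $\one\le\Lambda a$, gives
\begin{equation}\label{eq:green}
\sum_{t\ge0}B^ta\le h\le\frac1\gamma\one,\qquad\sum_{t\ge0}B^t\one\le\frac\Lambda\gamma\one .
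\end{equation}
In particular $B^t\to0$.

\paragraph{Part (a).}
In a run from $v$, the expected number of calls at $w$ at depth $t$ is $(B^t)_{vw}$. Hence $\E Y_v=\sum_t(B^ta)_v\le1/\gamma$. Every call has charge at least $1/\Lambda$, so the number of calls is almost surely finite.

\paragraph{Part (b).}
Since $|S_{vv}+\lambda|\ge S_{vv}+\sigma$, induction on the recursion tree gives
\begin{equation}\label{eq:dom}
|X_v|\le\ninf b\,Y_v .
\end{equation}
So $X_v$ is integrable. The $\xi_i$ are i.i.d.\ and independent of $N$, and $\E N=m_v$. Therefore $\E\sum_i\xi_i=a_v\sum_{w\ne v}S_{vw}\E X_w$, and
\[
(S_{vv}+\lambda)\,\E X_v=b_v-\sum_{w\ne v}S_{vw}\E X_w .
\]
That is, $(S+\lambda I)\E X=b$. This holds for every real $b$, so $S+\lambda I$ is non-singular and $\E X=x$.

\paragraph{Part (c).}
We first show that the number $N$ of direct calls made at $v$ satisfies
\begin{equation}\label{eq:pairs}
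\E[N(N-1)]\le2\tau a_v\,m_v^2 .
\end{equation}
If $m_v\le1$, the left side is zero. Otherwise $\Var N\le m_v-\lfloor m_v\rfloor\le m_v-1$, so $\E[N(N-1)]=m_v^2-m_v+\Var N\le m_v^2-1$. Moreover,
\[
1-m_v^{-2}\le2\min\{1,m_v-1\}=2a_v\min\{S_{vv}+\sigma,\ d_v-S_{vv}-\sigma\}\le2\tau a_v .
\]
This proves~\eqref{eq:pairs}.

Let $Y_v^{(k)}$ be the total charge at depths less than $k$. Write $g_v^{(k)}=\E Y_v^{(k)}$ and $f_v^{(k)}=\E(Y_v^{(k)})^2$. Both are finite, and $f^{(0)}=0$. Fix $v$ and put $G=(Bg^{(k)})_v$, so that $a_v+G=g_v^{(k+1)}\le1/\gamma$. The variable $Y_v^{(k+1)}$ is $a_v$ plus a sum of $N$ i.i.d.\ terms, each with mean $G/m_v$ and second moment $(Bf^{(k)})_v/m_v$. Hence
\begin{align*}
f_v^{(k+1)}&=a_v^2+2a_vG+\E[N(N-1)]\frac{G^2}{m_v^2}+(Bf^{(k)})_v\\
&\le a_v\Big(\frac2\gamma+\frac{2\tau}{\gamma^2}\Big)+(Bf^{(k)})_v .
\end{align*}
If $m_v=0$, then only the term $a_v^2$ is present and the inequality still holds. By induction and~\eqref{eq:green}, $f_v^{(k)}\le2\gamma^{-2}(1+\tau/\gamma)$ for all $k$. Monotone convergence and~\eqref{eq:dom} give~(c).

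\paragraph{Part (d).}
Let $\phi_v=\E|X_v|^2$, which is finite by~(c). Since $\Var N\le m_v$,
\[
\Var X_v\le\Var\sum_{i=1}^N\xi_i=m_v\Var\xi_1+(\Var N)\,|\E\xi_1|^2\le m_v\E|\xi_1|^2=(B\phi)_v .
\]
If $m_v=0$, both ends of this inequality are zero. Thus $\phi\le\ninf x^2\one+B\phi$. Iterating, and using $B^t\to0$ and~\eqref{eq:green}, gives~(d). \qed

\subsection{Proof of Lemma~\ref{lem:chord}}\label{app:chord}

Note that $0<\theta<\pi/2$. Let $p=\rho e^{\mathrm i\theta}=\sigma+\mathrm iy_0$, and let
\[
\mathcal R=\{\lambda:|\lambda|<\rho,\ \re\lambda<\sigma\}.
\]
This region contains $0$. Its positively oriented boundary consists of the chord from $\bar p$ up to $p$, followed by the arc from $p$ through $-\rho$ to $\bar p$.

\paragraph{The damping function.}
The M\"obius map $\psi(\lambda)=(\lambda-\bar p)/(p-\lambda)$ sends $\bar p$ to $0$ and $p$ to $\infty$. It therefore sends the chord and the arc to rays from the origin. Direct calculation gives
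\[
\psi(\sigma+\mathrm iy)=\frac{y_0+y}{y_0-y},\qquad\psi(-\rho)=e^{\mathrm i(\pi-\theta)},\qquad\psi(0)=e^{\mathrm i(\pi-2\theta)} .
\]
So $\psi$ maps $\mathcal R$ onto the sector $0<\arg<\pi-\theta$. Using the principal logarithm, define
\[
\Phi(\lambda)=\omega\exp\Big(\frac{\mathrm i\ell}\theta\Log\psi(\lambda)\Big),
\qquad\text{so that}\qquad
|\Phi(\lambda)|=\exp\Big(\frac\ell\theta\big(\pi-2\theta-\arg\psi(\lambda)\big)\Big).
\]
The function $\Phi$ is bounded on $\overline{\mathcal R}\setminus\{p,\bar p\}$ and analytic in a neighborhood of that set. It satisfies $\Phi(0)=1$. Its modulus is $e^{-\ell}$ on the arc and $\omega$ on the chord. Algorithm~\ref{alg:chord} returns
\[
Z=\re\Big[\frac{y_0\,\Phi(\lambda)}{\pi\lambda}X_u(\lambda)\Big].
\]

\paragraph{The bias.}
Let $F(\lambda)=((S+\lambda I)^{-1}b)_u$, which is analytic for $|\lambda|<\mu$. Apply Cauchy's formula to $\mathcal R$ with small disks around $p$ and $\bar p$ removed, and let their radii tend to zero. The integrand is bounded near these two points, so
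\[
z_u^*=F(0)=\frac1{2\pi}\int_{-y_0}^{y_0}\frac{(\Phi F)(\sigma+\mathrm iy)}{\sigma+\mathrm iy}\,dy+\frac1{2\pi\mathrm i}\int_{\mathrm{arc}}\frac{\Phi(\lambda)F(\lambda)}\lambda\,d\lambda .
\]
By Lemma~\ref{lem:branch}(b), the real part of the first term is $\E Z$. The arc has length at most $2\pi\rho$, and $|\lambda|=\rho$ on it. By~\eqref{eq:disk}, the second term has modulus at most $e^{-\ell}\ninf{z^*}/(1-\rho/\mu)$. Taking real parts proves the first claim.

\paragraph{The second moment.}
The weight satisfies
\[
\E\Big|\frac{y_0\Phi(\lambda)}{\pi\lambda}\Big|^2=\frac{y_0\,\omega^2}{2\pi^2}\int_{-y_0}^{y_0}\frac{dy}{\sigma^2+y^2}\le\frac{y_0\,\omega^2}{2\pi\sigma}\le\frac\mu\sigma\,\omega^2 .
\]
Also $\omega^2=e^{\ell(2\pi/\theta-4)}=e^{\ell(\alpha(\sigma/\rho)-2)}$. Conditioning on $y$ proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\alpha=\alpha(r)$ and $\eta=\mu\eps/\ninf b\le1$. Choose
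\[
\nu=\ln\frac2\eta+\frac4{1-r},\qquad\sigma=\Big(r+\frac1\nu\Big)\mu,\qquad\rho=\Big(1-\frac1\nu\Big)\mu,\qquad\ell=\ln\frac{2\nu}\eta .
\]
Then $\nu=O_r(\log(2/\eta))$, $\ell\le2\nu$ and $\mu/\sigma\le\nu$. Since $\nu-1\ge(3+r)/(1-r)$,
\[
\frac\sigma\rho-r=\frac{1+r}{\nu-1}\le\frac{1-r}2 .
\]
In particular $0<\sigma<\rho<\mu$. The function $\alpha(\cdot)$ is Lipschitz on $[0,(1+r)/2]$, so $\alpha(\sigma/\rho)\le\alpha+O_r(1/\nu)$. Together with $\ell\le2\nu$, this gives
\[
e^{\ell(\alpha(\sigma/\rho)-2)}=O_r\big((\nu/\eta)^{\alpha-2}\big).
\]

The diagonal of $S$ is non-negative, so $S+\sigma I$ is $(\mu/\nu)$-DD. Hence Section~\ref{sec:alg} applies with $\gamma=\mu/\nu$ and $\tau=0$. To bound $\Lambda$, note that every row $i$ satisfies
\[
1=\lVert e_i^\top SS^{-1}\rVert_1\le\frac{S_{ii}+d_i}\mu\le\frac{2\Smax}\mu+r .
\]
Thus $\mu\le2\Smax/(1-r)$, and $\Lambda/\gamma=O_r(\nu\Smax/\mu)$.

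Since $1-\rho/\mu=1/\nu$, Lemma~\ref{lem:chord} gives
\begin{equation}\label{eq:final}
|\E Z-z_u^*|\le\frac\eta2\ninf{z^*},\qquad
\E Z^2\le O_r\big(\nu^{\alpha-1}\eta^{2-\alpha}\big)\sup_{|y|<y_0}\E|X_u(\sigma+\mathrm iy)|^2 .
\end{equation}
As $\ninf{z^*}\le\ninf b/\mu$, the bias is at most $\eps/2$. By Lemma~\ref{lem:branch}(c), the supremum is at most $2\nu^2\ninf b^2/\mu^2=2\nu^2\eps^2/\eta^2$. So Lemma~\ref{lem:avg} applies with $V/\eps^2=O_r(\nu^{\alpha+1}\eta^{-\alpha})$. The number of queries is
\[
O_r\Big(\frac{\Smax}\mu\,\eta^{-\alpha}\nu^{\alpha+2}\Big),
\]
as claimed. \qed

\subsection{Proof of Corollary~\ref{cor:rel}}\label{app:rel}

For the first claim, use the parameters of Appendix~\ref{app:main} with $\eta=\eps$. By~\eqref{eq:final}, the bias is at most $\eps\ninf{z^*}/2$. By Lemma~\ref{lem:branch}(d) and~\eqref{eq:disk}, the supremum in~\eqref{eq:final} is $O_r(\nu^3\Smax/\mu)\ninf{z^*}^2$. Therefore
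\[
\frac{\E Z^2}{(\eps\ninf{z^*})^2}=O_r\Big(\frac{\Smax}\mu\,\eps^{-\alpha}\nu^{\alpha+2}\Big).
\]
This bound can be computed without knowing $\ninf{z^*}$. Lemma~\ref{lem:avg}, with error $\eps\ninf{z^*}$, multiplies it by $O_r(\nu\Smax/\mu)$.

For the second claim, take $\sigma=\lambda=0$ and $Z=X_u(0)$. This estimator is unbiased, and $\E Z^2\le(\Smax/\gamma)\ninf{z^*}^2$ by Lemma~\ref{lem:branch}(d). Apply Lemma~\ref{lem:avg} again. \qed

\subsection{Proof of Theorem~\ref{thm:fj}}\label{app:fj}

The proofs above use $\ninf b$ only as an upper bound, so we may replace it by $1$.

In the first case, let $w_u^+$ and $w_u^-$ be the total absolute weights of the positive and negative edges at $u$. Then $S_{uu}=1+w_u^+-w_u^-$ and $d_u=w_u^++w_u^-$. Hence $|S_{uu}|-d_u\ge1-2w_u^-\ge-r/K$ and $\Smax\le W+1$. Apply Theorem~\ref{thm:main} with $\mu=1/K$.

In the second case, the iteration matrix $B$ is non-negative with spectral radius below $1$. So $S^{-1}=\sum_{t\ge0}B^t\diag(1/S_{uu})\ge0$, and $h=S^{-1}\one$ shows that $S$ is $(1/K)$-GDD. Also $d_u-S_{uu}=-\chi_u\le\tau$. Apply Theorem~\ref{thm:gdd}. \qed

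\section{Omitted Proofs for Lower Bounds}\label{app:lb}

In each proof we bound the success probability over a distribution of inputs. We may therefore fix the internal coins of the algorithm.

\subsection{Proof of Theorem~\ref{thm:threshold}}

The signed cycle instance is $(-1/K)$-DD. Let $C=I-(1+1/K)P$ and $R=(1+1/K)^k>1$. Since $P^k=sI$,
\[
C^{-1}=\frac1{1-sR}\sum_{j=0}^{k-1}\Big(1+\frac1K\Big)^jP^j,\qquad\ninf{C^{-1}}\le\frac{K(R-1)}{|1-sR|}\le K .
\]
The row of $S^{-1}$ at a decoy $v$ is $e_v^\top$ plus $(1-1/K)$ times the row at $u$. Its $\ell_1$-norm is at most $1+(K-1)=K$. Hence $\ninf{S^{-1}}\le K$.

A walk from $u$ of length $j<k$ does not use the edge entering $u$, so $(P^j\one)_u=1$. Thus $z_u^*=K(R-1)/(1-sR)$. This equals $-K$ if $s=1$ and is positive if $s=-1$. An estimate with error less than $K/2$ therefore determines $s$.

Call the cycle edge entering $u$ \emph{special}. Until it is revealed, the answers are independent of $s$. Suppose the algorithm makes $q<k/4$ queries. Each query reveals at most one cycle edge. Consider a moment at which $j\le q-1$ cycle edges are known and none is special. These edges split $[k]$ into $k-j$ directed paths, one of which starts at $u$. Given the answers so far, the cyclic order of the paths is uniform. So a query for an unknown out-edge finds the special edge with probability at most $1/(k-j-1)\le1/(k-q)$.

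An in-neighbor query can find the special edge only at $u$. Its position is uniform among the unread positions of that list, so the probability is again at most $1/(k-q)$.

The special edge is thus found with probability at most $q/(k-q)<1/3$. The algorithm determines $s$ with probability less than $\frac12+\frac12\cdot\frac13=\frac23$. Hence $k/4=n/8$ queries are necessary. \qed

\subsection{Proof of Theorem~\ref{thm:exponent}}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
For $v\in V_t$ and $w\in V_{t+j}$, the signs of intermediate vertices cancel along each path. Thus
\[
(A^j)_{vw}=\frac{c^j}N\,s_vs_w\,\Pi_{vw},
\]
where $\Pi_{vw}$ is the average, over the $N^{j-1}$ paths from $v$ to $w$, of the product of the signs $\zeta$ along the path.

By Hoeffding's inequality and a union bound over $O(N^2)$ events, with probability $1-o(1)$ we have
\[
\frac1N\sum_{x\in V_{t+1}}\zeta_{vx}=\vartheta_t\pm N^{-1/3},\qquad
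\frac1N\sum_{x\in V_{t+1}}\zeta_{vx}\zeta_{xw}=\vartheta_t\vartheta_{t+1}\pm N^{-1/3}
\]
for all $t$, all $v\in V_t$ and all $w\in V_{t+2}$. Assume this event. Since $\Pi_{vw}=\frac1N\sum_x\zeta_{vx}\Pi_{xw}$, induction on $j$ gives, uniformly in $v$ and $w$,
\[
\Pi_{vw}=\vartheta_t\cdots\vartheta_{t+j-1}+o(1)\qquad\text{for all }j\ge2 .
\]
Every $\vartheta_i$ is at most $\vartheta$, so $\ninf{A^j}\le\beta^j+o(1)$ for $j\ge2$. Also $\ninf A=c$ and $A^{T+2K+1}=0$. Hence, for large $N$,
\[
\ninf{S^{-1}}\le\sum_{j\ge0}\ninf{A^j}\le\frac1{1-\beta}+(c-\beta)+o(1)\le K-1+\frac14+\frac13+o(1)\le K .
\]

Next, $\ln(1/\beta)\le1/(K-2)$ gives $\beta^{2K}\ge e^{-4}$. Since $2e^4<110$, for large $N$ we get
\[
s_uz_u^*=\sum_{j=T+K+1}^{T+2K}\frac c2\,\beta^{j-1}+o(1)\ge\frac{K\beta^T}{2e^4}-o(1)>\frac{K\beta^T}{110}\ge\eta K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
We may assume that the layers are known and that no neighbor query is repeated. A vertex query at $v$ reveals $s_v$ if $v$ lies in the last $K$ layers, and reveals nothing new otherwise. Any other query reveals at most one edge $(v,w)$, together with its sign $J_{vw}=s_vs_w\zeta_{vw}$.

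\emph{The explored graph is a forest.}
A \emph{collision} occurs if the returned endpoint $w$ has appeared in an earlier query or answer. Given the past, $w$ is uniform on a set of at least $N-q$ vertices and is independent of $(s,\zeta)$. So a collision occurs with probability at most $q(2q+1)/(N-q)=o(1)$. Stop the experiment at the first collision, before the sign is shown. This changes the success probability by $o(1)$. Every revealed edge now leads to a new vertex, so the revealed edges form disjoint out-trees. Let $\mathcal T$ be the tree rooted at $u$.

\emph{Extra information.}
Let $x\in V_{T+1}$ be a vertex of $\mathcal T$. When $x$ first acquires a descendant in $V_{T+K+1}$, we tell the algorithm $s_x$ for free. Call this a \emph{disclosure}. It requires at least $K$ revealed edges below $x$, and different vertices $x$ have disjoint subtrees. Hence there are at most $q/K$ disclosures, and each query triggers at most one. Every vertex of $\mathcal T$ whose sign is known is a disclosed vertex or a descendant of one.

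\emph{The posterior.}
Given the transcript, the law of $s$ is proportional to
\[
\prod_{t}\ \prod_{\substack{(v,w)\text{ revealed}\\ v\in V_t}}\big(1+\vartheta_tJ_{vw}s_vs_w\big),
\]
restricted to vectors that agree with the known signs. Indeed, the queries are determined by the earlier answers, and the probabilities of the returned endpoints do not depend on $s$.

Sum out the signs in $\mathcal T$ from the leaves upward. For $x\in\mathcal T\cap V_{T+1}$, put $M_x=s_x$ if $x$ is disclosed, and $M_x=0$ otherwise. For $v\in\mathcal T\cap V_t$ with $t\le T$, a child $w$ contributes a factor proportional to $1+\vartheta_tJ_{vw}M_ws_v$. The mean of $s_v$ under the factors of its subtree is therefore
\[
M_v=\tanh R_v,\qquad\text{where}\qquad R_v=\sum_{w\text{ child of }v}J_{vw}\artanh(\vartheta_tM_w).
\]
At the root, $M_u=\E[s_u\mid\text{transcript}]$.

\emph{The effect of one query.}
A new leaf contributes zero to this recursion, so $M_u$ changes only at a disclosure. Disclosing $x$ changes $R$ at the parent of $x$, which lies in $V_T$, by $\artanh(1/2)<1$ in absolute value. Moreover,
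\[
0\le\frac d{dR}\artanh(\vartheta\tanh R)=\frac{\vartheta(1-\tanh^2R)}{1-\vartheta^2\tanh^2R}\le\vartheta .
\]
The change thus shrinks by a factor $\vartheta$ along each of the $T$ edges up to $u$. So $M_u$ changes by at most $\vartheta^T$.

The successive values of $M_u$ form a martingale that starts at $0$. Its increments are orthogonal, so its final value satisfies $\E M_u^2\le(q/K)\vartheta^{2T}$. The best guess of $s_u$ is correct with probability $\frac12+\frac12\E|M_u|$. The lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Suppose that $q$ queries suffice in every dimension. By Lemma~\ref{lem:valid}, the sign of the output equals $s_u$ with probability at least $2/3-o(1)$. Letting $N\to\infty$ in Lemma~\ref{lem:info} gives $q\ge K\vartheta^{-2T}/9$.

By the maximality of $T$, we have $\beta^{-T}>\beta/(110\eta)\ge1/(165\eta)$. Also $\ln c\ge r/(K+1)$ and $\ln(1/\beta)\le1/(K-2)$, so
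\[
\frac{\ln c}{\ln(1/\beta)}\ge r\,\frac{K-2}{K+1}\ge r\Big(1-\frac3K\Big).
\]
Therefore
\[
\vartheta^{-2T}=(c/\beta)^{2T}\ge(\beta^{-T})^{2+2r(1-3/K)}\ge165^{-4}\,\eta^{-2-2r(1-3/K)} .
\]
If $K\ge\ln(1/\eta)$, then $\eta^{6r/K}\ge e^{-6}$, which gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gddlb}}

Consider the random diagonal instance with $n\to\infty$. The matrix is symmetric and its off-diagonal entries are negative. For $n\ge3$, its diagonal entries lie in $(0,1]$. Also $d_v-S_{vv}=\frac12-\frac1{2x_v}\le\tau$, so the deficit is at most $\tau$.

Let $\bar x=\frac1n\sum_vx_v$. Under hypothesis $j$, it converges in probability to $1+\tau-p_j(\tau+\frac12)=1-g_j$. When $\bar x<1$, substitution shows that
\[
z_v^*=\frac{2x_v}{1-\bar x}
\]
solves $Sz^*=\one$. Since $2x_v\le4$ and $g_j\ge6/K$, with probability $1-o(1)$ all entries of $z^*$ lie in $(0,K]$. In that case $h=z^*$ shows that $S$ is $(1/K)$-GDD.

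The coordinate $z_u^*$ converges in probability to $2(1+\tau)/g_j$. The two limits differ by at least
\[
\frac2{g_0}-\frac2{g_1}=\frac K3\cdot\frac{16\eta}{1+16\eta}\ge\frac83\,\eta K>2\eta K .
\]
An algorithm with error $\eta K$ therefore identifies $j$ with probability at least $2/3-o(1)$ under each hypothesis. So its two transcript distributions have total variation distance at least $1/3-o(1)$.

The off-diagonal entries and the neighbor lists are fixed, so each query reveals at most one of the independent variables $x_v$. We have
\[
p_1-p_0\le\frac{192\,\eta}K,\qquad\frac23\Big(\tau+\frac1K\Big)\le p_0\le\frac56 .
\]
By~\eqref{eq:kl} and the chain rule, the divergence between the transcript distributions after $q$ queries is
\[
O\Big(\frac{q\,\eta^2}{K(1+\tau K)}\Big).
\]
Pinsker's inequality now gives $q=\Omega\big(K(1+\tau K)/\eta^2\big)$. \qed

\end{document}
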